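# Optimal Parallel Composition Without Computing the Maximum Overlap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel composition allows $t$ predicate queries to be answered with noise calibrated to their maximum overlap $\gamma$, the largest number of them that one row can satisfy. Since $\gamma$ is NP-hard to compute, Smith et al. calibrate to a safe overestimate $U$ obtained by graph coloring. We ask whether the hardness of the number $\gamma$ carries over to the accuracy that it promises, and show that the answer is governed by bias. Under pure differential privacy, we give an efficient, exactly unbiased mechanism with variance $((2+\eta)\gamma^2+O_\eta(U))/\epsilon^2$ per query, in place of $2U^2/\epsilon^2$. Thus any overestimate $U=o(\gamma^2)$ is asymptotically as good as the exact value. Under Gaussian differential privacy, in contrast, no efficient unbiased mechanism improves polynomially on sequential composition in the worst case, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. We then determine the whole trade-off. If each answer may have bias $b$, the price of efficiency is an additional mean squared error of about $te^{-2\epsilon b}$ under $\epsilon$-differential privacy, and $te^{-2\mu^2b^2}$ under $\mu$-Gaussian differential privacy. We give mechanisms and hardness results that match, including the constants in the exponents.

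## 1 Introduction

A row of a data set loses privacy only through the queries that it satisfies. If no possible row satisfies more than $\gamma$ of $t$ counting queries, then Laplace noise of scale $\gamma/\epsilon$ protects all the answers, whereas sequential composition would call for scale $t/\epsilon$. Smith et al. [22] call $\gamma$ the *maximum overlap* and show that it describes the optimal use of parallel composition [20].

The difficulty is computational. Finding $\gamma$ is NP-hard even for conjunctions of range predicates [24]. Inan et al. [15] bound it by the clique number of the graph of overlapping queries. Smith et al. point out that an approximation is *safe* only if it never falls below $\gamma$, and therefore use a coloring of this graph. On their workloads the coloring is almost exact. In general, however, an efficiently computable safe bound can exceed $\gamma$ by a factor of almost $t$.

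These works first estimate a number and then add noise. A data custodian, however, only has to produce the answers. We therefore ask: *can an efficient mechanism be as accurate as if it knew the maximum overlap?* One familiar option is to clip or discard the rows that satisfy too many queries [1, 7, 11, 14]. This gives up the unbiasedness of the Laplace and Gaussian mechanisms, which matters when published counts are later aggregated [3]. We determine what can be done without bias, and what each further unit of bias buys.

- **A safe bound need only be accurate to within a square.** Given any $U\ge\gamma$, we construct an efficient, unbiased, $\epsilon$-differentially private mechanism with variance $((2+\eta)\gamma^2+O_\eta(U))/\epsilon^2$ on data sets of every size (Section 3). For $k$-way queries on attributes of bounded size, it asymptotically matches the Laplace mechanism at the exact $\gamma$. Approximating $\gamma$ for such queries within a factor $\Omega(2^k/k)$ is NP-hard.
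- **A little bias removes the remaining cost.** With bias $b$, the term $U$ shrinks to about $Ue^{-2\epsilon b}$. Under Gaussian differential privacy we obtain about $Ue^{-2\mu^2b^2}$ (Section 4). The main tool for the latter is a reverse form of the Gaussian isoperimetric inequality. It shows that one Gaussian variable can be compared with any number of well-separated private thresholds at nearly the privacy cost of one comparison.
- **These exponents are optimal** unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Section 5). Moreover, every efficient $\epsilon$-differentially private mechanism with data-independent noise needs mean squared error $t^{2-o(1)}$ on some workloads of small overlap. No better graph algorithm or matrix mechanism can therefore match our unbiased mechanism.

| Mechanisms | $\epsilon$-DP | $\mu$-GDP |
|---|---|---|
| Noise calibrated to the exact $\gamma$ | $\gamma^2$ | $\gamma$ |
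| Efficient, data-independent noise | $t^2$ | $t$ |
| Efficient, unbiased | $\gamma^2+t$ | $t$ |
| Efficient, bias $b=O(\log t)$ | $\gamma^2+te^{-2\epsilon b}$ | $\gamma+te^{-2\mu^2b^2}$ |

**Table 1.** Mean squared error per query, for fixed $\epsilon$ and $\mu$. In the last three rows, the dependence on $t$ is achievable and optimal up to arbitrarily small powers of $t$, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

## 2 Predicate Queries, Safe Bounds and Bias

### 2.1 Preliminaries

A *domain* $\mathbb D=A_1\times\dots\times A_m$ is a product of finite attributes, and its elements are *rows*. A data set $D$ is a finite multiset of rows. Two data sets are *neighboring* if one is obtained by adding a row to the other.

A *predicate query* $q:\mathbb D\to\{0,1\}$ is a conjunction of predicates on individual attributes, each given by its list of accepted values. For a workload $Q=(q_1,\dots,q_t)$, write $Q(x)=(q_1(x),\dots,q_t(x))$ and $Q(D)=\sum_{x\in D}Q(x)$. We assume that every query is satisfiable.

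**Depth and maximum overlap.** The *depth* of a row is $d(x):=\|Q(x)\|_1$. For predicate queries it also equals $\|Q(x)\|_2^2$. Put
$$\gamma:=\max_{x\in\mathbb D}d(x),\qquad \gamma_D:=\max\Big\{1,\max_{x\in D}d(x)\Big\}\le\gamma .$$
We write $N_D(\tau)$ for the number of rows of $D$ of depth greater than $\tau$.

A *safe bound* is an integer $U$ with $\gamma\le U\le t$ that is computed from $Q$ alone. Examples are $t$ itself and the number of colors in any proper coloring of the query graph, in which two queries are adjacent if some row satisfies both [22].

### 2.2 Differential Privacy: Background

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function.

**Definition 1** ([9, 6])**.** A mechanism $M$ is *$\epsilon$-DP* if, for all neighboring $D,D'$ and all events $\mathcal E$, the probabilities $p=\Pr(M(D)\in\mathcal E)$ and $p'=\Pr(M(D')\in\mathcal E)$ satisfy $p'\le e^\epsilon p$. It is *$\mu$-GDP* if they always satisfy $p'\le\Phi(\Phi^{-1}(p)+\mu)$.

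The second bound is concave in $p$, so it extends to randomized tests and agrees with the definition by trade-off functions. We use the following standard facts [6, 9, 20, 22].

- A vector of $l_1$-sensitivity $\Delta$ is made $\epsilon$-DP by independent $\mathrm{Lap}(\Delta/\epsilon)$ noise, which has variance $2\Delta^2/\epsilon^2$. A vector of $l_2$-sensitivity $\Delta$ is made $\mu$-GDP by independent $\mathcal N(0,\Delta^2/\mu^2)$ noise.
- Under adaptive sequential composition, the parameters $\epsilon$ add, and so do the parameters $\mu^2$.
- Mechanisms that read disjoint parts of the domain cost only the largest of their parameters. The parts may depend on earlier outputs.
- For data sets that differ by $k$ rows, Definition 1 holds with $k\epsilon$ or $k\mu$ (group privacy).

### 2.3 Bias, Error and Efficiency

**Definition 2.** A mechanism $M$ with outputs in $\mathbb R^t$ has *bias at most $b$* if $|\mathbb E M_i(Q,D)-q_i(D)|\le b$ for all $i$ and $D$. It is *unbiased* if this holds with $b=0$. Its error on $D$ is
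$$\mathrm{err}(D):=\max_i\ \mathbb E\big(M_i(Q,D)-q_i(D)\big)^2 .$$
It is *oblivious* if the distribution of $M(Q,D)-Q(D)$ does not depend on $D$.

We describe mechanisms using real-valued noise. A mechanism is *efficient* if, for every $\xi>0$, its output can be sampled to within distance $\xi$, except with probability $\xi$, in time polynomial in $1/\xi$ and the size of $(Q,D)$. Our mechanisms only evaluate the queries on the rows of $D$ and sample from explicit one-dimensional distributions, so their efficiency is immediate.

Throughout, $C_\eta$ denotes a constant that depends only on $\eta$.

## 3 Unbiased Answers from a Loose Bound

We combine two mechanisms. The error of the Laplace mechanism scales with the $l_1$-norm of a row's contribution, however many rows there are. The error of the second mechanism scales with the $l_2$-norm, but also with the number of rows. We give the second mechanism the few deepest rows and give the Laplace mechanism the rest.

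Lemmas 1 and 2 and Theorem 1 hold for arbitrary $Q:\mathbb D\to\mathbb R^t$. They therefore also cover weighted queries and sum queries.

### 3.1 Choosing a Depth Cap

For $v,p>0$, let $\mathtt{Cap}(D;v,p,\epsilon)$ output $\tau\in[v,\infty)$ with density proportional to $\tau^{-p-1}e^{-\epsilon N_D(\tau)}$. This is the exponential mechanism [19] with a Pareto base measure. The density is a power function on each of at most $|D|+1$ intervals.

**Lemma 1.** *$\mathtt{Cap}$ is $\epsilon$-DP. With $\Lambda:=\max\{v,\max_{x\in D}d(x)\}$, its output satisfies*

1. *$\mathbb E\,\tau^a\le \frac{p}{p-a}\Lambda^a$ for $0<a<p$;*
2. *$\mathbb E\,\epsilon N_D(\tau)\le p\ln(\Lambda/v)$; and*
3. *$\mathbb E(1+\epsilon N_D(\tau))^2\le(1+p\ln(\Lambda/v))^2$.*

*Proof.* Adding a row multiplies the unnormalized density at every point by a factor in $[e^{-\epsilon},1]$. The same then holds for the normalizing constant, which proves privacy.

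The function $N_D$ vanishes on $[\Lambda,\infty)$. Conditioned on $\tau\ge\Lambda$, the output is therefore Pareto, with $a$-th moment $p\Lambda^a/(p-a)$. Otherwise $\tau^a<\Lambda^a$. This proves (1).

Let $P$ be the probability measure with density $pv^p\tau^{-p-1}$ on $[v,\infty)$. Then
$$\mathbb E\,e^{\epsilon N_D(\tau)}=\Big(\int e^{-\epsilon N_D}\,dP\Big)^{-1}\le P([\Lambda,\infty))^{-1}=(\Lambda/v)^p .$$
Parts (2) and (3) follow from Jensen's inequality, since $\ln y$ and $(1+\ln y)^2$ are increasing and concave on $[1,\infty)$. ∎

### 3.2 A Mechanism for Few Rows

Suppose that the domain has been restricted to rows with $\|Q(x)\|_2\le R$. The following mechanism applies a Gaussian form [2] of the hemisphere randomizer of Duchi, Jordan and Wainwright [8] to at most one random row.

**Algorithm 1:** $\mathtt{OneRow}(D;R,\epsilon)$

1. Put $n:=|D|$ and $c:=4/\epsilon$, and draw $g\sim\mathcal N(0,I_t)$.
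2. With probability $n/(n+c)$, choose a uniformly random row $x\in D$. If a row was chosen, then with probability $\|Q(x)\|_2/R$ replace $g$ by $\operatorname{sgn}\langle Q(x),g\rangle\cdot g$.
3. Put $\tilde n:=n+c+\mathrm{Lap}(2/\epsilon)$, and return $\sqrt{\pi/2}\,R\,\tilde n\,g$.

**Lemma 2.** *$\mathtt{OneRow}$ is $\epsilon$-DP and unbiased. Each coordinate of its output has variance at most $12\pi R^2(n+1/\epsilon)^2$.*

*Proof.* Let $h_x(g):=\|Q(x)\|_2\operatorname{sgn}\langle Q(x),g\rangle/R$, an odd function with values in $[-1,1]$. After step 2, the density of $g$ with respect to $\mathcal N(0,I_t)$ is
$$\frac{c+\sum_{x\in D}(1+h_x(g))}{c+n}.$$
Adding a row multiplies both the numerator and the denominator by factors in $[1,1+2/c]\subseteq[1,e^{\epsilon/2}]$. Thus $g$ is $\epsilon/2$-DP. So is the independent variable $\tilde n$.

Under $\mathcal N(0,I_t)$, the mean of $g\,h_x(g)$ is $\sqrt{2/\pi}\,Q(x)/R$, and the mean of $g_i^2h_x(g)$ is zero. After step 2 we therefore have
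$$\mathbb E g=\sqrt{2/\pi}\,\frac{Q(D)}{R(n+c)},\qquad \mathbb E g_i^2=1 .$$
Since $\mathbb E\tilde n=n+c$, the output has mean $Q(D)$. Each coordinate has second moment
$$\tfrac\pi2R^2\big((n+4/\epsilon)^2+8/\epsilon^2\big)\le12\pi R^2(n+1/\epsilon)^2 .\qquad∎$$

### 3.3 The Unbiased Mechanism

Let $R>0$ be an upper bound on $\|Q(x)\|_2$ over all of $\mathbb D$, and let $0<\theta\le1/2$.

**Algorithm 2:** Unbiased parallel composition

1. Draw $\tau\leftarrow\mathtt{Cap}(D;R,2/\theta,\theta\epsilon)$. Let $D^+$ consist of the rows of depth greater than $\tau$, and let $D^-$ consist of the rest.
2. Let $Y^-$ be $Q(D^-)$ with independent $\mathrm{Lap}(\tau/((1-\theta)\epsilon))$ noise on each coordinate.
3. Let $Y^+\leftarrow\mathtt{OneRow}(D^+;R,(1-\theta)\epsilon)$.
4. Return $Y^-+Y^+$.

**Theorem 1.** *Algorithm 2 is $\epsilon$-DP and unbiased. With $\Lambda:=\max\{R,\max_{x\in D}d(x)\}$,*
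$$\epsilon^2\,\mathrm{err}(D)\le\frac{2\Lambda^2}{(1-\theta)^3}+\frac{12\pi R^2}{\theta^2}\Big(1+\frac2\theta\ln\frac\Lambda R\Big)^2 .$$

*Proof.* Given $\tau$, steps 2 and 3 are each $(1-\theta)\epsilon$-DP and read disjoint parts of the domain. Together with step 1, the cost is $\epsilon$.

For every value of $\tau$, the output has conditional mean $Q(D)$. By Lemma 2 and $1-\theta\ge\theta$, the conditional variance of a coordinate is at most
$$\frac{2\tau^2}{(1-\theta)^2\epsilon^2}+\frac{12\pi R^2}{\theta^2\epsilon^2}\big(1+\theta\epsilon N_D(\tau)\big)^2 .$$
Take expectations using parts (1) and (3) of Lemma 1, noting that $p/(p-2)=1/(1-\theta)$. ∎

**Corollary 1.** *For every $\eta\in(0,1)$ there is an efficient, unbiased, $\epsilon$-DP mechanism for predicate queries that, given a safe bound $U$, achieves*
$$\mathrm{err}(D)\le\big((2+\eta)\gamma_D^2+C_\eta U\big)/\epsilon^2 .$$

*Proof.* Take $R=\sqrt U$ and $\theta=\eta/20$, so that $2(1-\theta)^{-3}\le2+\eta/2$. The second term in Theorem 1 is $R^2$ times a quadratic polynomial in $\ln(\Lambda/R)$. It is therefore at most $\eta\Lambda^2/2+C_\eta R^2$. Finally, $\Lambda^2\le\gamma_D^2+U$. ∎

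**Example 1** ($k$-way queries)**.** Suppose that each attribute has at most $a$ values and that each query involves at most $k$ attributes, where $a$ and $k$ are fixed. A uniformly random row satisfies at least $t/a^k$ queries in expectation, so $t=O(\gamma)$. With the trivial bound $U=t$, Corollary 1 gives variance at most $(1+\eta)\cdot2\gamma^2/\epsilon^2$ for all large $t$.

No efficiently computable safe bound gives the Laplace mechanism this guarantee, unless $\mathrm P=\mathrm{NP}$. For $k\ge3$ and $\delta>0$, Chan [4] shows that it is NP-hard to distinguish Boolean $k$-ary constraint systems of value at least $1-\delta$ from those of value at most $2k/2^k+\delta$. Replace each constraint by the conjunctions that describe its satisfying assignments. Then $\gamma$ is the largest number of simultaneously satisfiable constraints. Calibrating to a safe bound thus inflates the variance by a factor $\Omega(4^k/k^2)$ on some workloads.

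## 4 Trading Bias for Variance

We now allow the mechanism to discard some of the deepest rows. Each discarded row is counted as $1/2$ in every query, and so contributes at most $1/2$ to the bias. To obtain the optimal exponents, we spend almost all of a deep row's budget on deciding whether to discard it.

### 4.1 Pure Differential Privacy

**Theorem 2.** *For every $\eta\in(0,1)$ there is an efficient $\epsilon$-DP mechanism for predicate queries that, given a safe bound $U$ and $b\ge0$, has bias at most $b$ and*
$$\epsilon^2\,\mathrm{err}(D)\le(2+\eta)\gamma_D^2+C_\eta\big(1+Ue^{-(2-\eta)\epsilon b}\big).$$

*Proof.* Put $\theta:=\eta/20$ and $V:=\lceil Ue^{-(2-\eta)\epsilon b}\rceil$. Run Algorithm 2 with $\sqrt V$ in place of $R$ in step 1, and replace step 3 as follows.

Draw $\rho\leftarrow\mathtt{Cap}(D^+;V,1+\theta,(1-2\theta)\epsilon)$. Let $D^\circ$ consist of the rows of $D^+$ of depth at most $\rho$. With $\mathbf 1$ denoting the all-ones vector, set
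$$Y^+:=\mathtt{OneRow}(D^\circ;\sqrt\rho,\theta\epsilon)+\tfrac12\big(N_{D^+}(\rho)+\mathrm{Lap}(1/(\theta\epsilon))\big)\mathbf 1 .$$

*Privacy.* Given $\rho$, the two summands read disjoint parts of the domain and cost $\theta\epsilon$ each. The new step 3 therefore costs $(1-\theta)\epsilon$, as before.

*Bias.* Given $\tau$ and $\rho$, the bias of each answer is at most $N_{D^+}(\rho)/2$ in absolute value. By Lemma 1(2), the overall bias is at most
$$\frac{(1+\theta)\ln(U/V)}{2(1-2\theta)\epsilon}\le\frac{(1+\theta)(2-\eta)}{2(1-2\theta)}\,b\le b .$$

*Error.* Write $n:=N_D(\tau)=|D^+|$. Given $\tau$ and $\rho$, the mean squared error of an answer is at most
$$\frac{2\tau^2}{(1-\theta)^2\epsilon^2}+12\pi\rho\Big(n+\frac1{\theta\epsilon}\Big)^2+\frac1{2\theta^2\epsilon^2}+\frac{n^2}4 .$$
As $\rho\ge1$, the last three terms total at most $39\rho(n+1/(\theta\epsilon))^2$. Lemma 1(1) gives $\mathbb E(\rho\mid\tau)\le(1+1/\theta)(V+\gamma_D)$. Applying Lemma 1 to $\tau$, and writing $z:=\max\{1,\gamma_D/\sqrt V\}$, we obtain
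$$\epsilon^2\,\mathrm{err}(D)\le(2+\eta/2)(\gamma_D^2+V)+C_\eta(V+\gamma_D)(1+\ln z)^2 .$$
Since $(1+\ln z)^2\le16\sqrt z$, the last term is at most $C_\eta(V+V^{3/4}\gamma_D^{1/2}+\gamma_D^{3/2})$. By Young's inequality and $V\ge1$, this is at most $\eta\gamma_D^2/2+C_\eta V$. ∎

### 4.2 Gaussian Differential Privacy

Under GDP we aim to discard only about $\sqrt{2\ln(U/V)}/\mu$ rows. This is the number needed for a single noisy count, using the whole budget, to cross a threshold with false-alarm probability $V/U$. We must make many such comparisons, and cannot afford to split the budget evenly among them. The next lemma lets them share it.

**Lemma 3** (One Gaussian, many thresholds)**.** *For every $\delta>0$ there is a $\lambda>0$ with the following property. Let $h_1,\dots,h_L$ be real functions of the data set, each of sensitivity at most $\nu$, such that $h_j(D)-h_{j+1}(D)\ge\lambda$ for all $j$ and $D$. Let $Z\sim\mathcal N(0,1)$. Then releasing $|\{j:Z\le h_j(D)\}|$ is $(1+\delta)\nu$-GDP.*

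*Proof.* See Appendix A. ∎

The gap $\lambda$ depends on neither $L$ nor $\nu$.

**Lemma 4** (Gaussian cap)**.** *Let $\kappa>0$, let $U$ be a safe bound, and let $V\in[1,U]$ be an integer. There is an efficient $\mu$-GDP mechanism whose output $\rho\in[V,U]$ satisfies*
$$\mathbb E\rho\le C_\kappa\max\{V,\gamma_D\},\qquad \big(\mathbb E N_D(\rho)^2\big)^{1/2}\le(1+\kappa)\frac{\sqrt{2\ln(U/V)}}{\mu}.$$

*Proof.* Choose an integer $L\ge3$ and $\delta>0$ such that
$$\frac{(1+\delta)\big(\sqrt{1+2/L}+1/\sqrt{2L}\big)}{(1-L^{-1/4})\sqrt{1-L^{-1/2}}}\le1+\kappa. \tag{1}$$
Take $\lambda$ from Lemma 3, and choose $w_*\ge1$ with $\sqrt{2w_*}(\sqrt{L+1}-\sqrt L)\ge\lambda$. Put $\ell:=\ln(U/V)$ and, for $s=0,1,\dots$,
$$w_s:=\frac{\ell}{L^{s+1}},\qquad \nu_s:=\frac{\mu\sqrt{1-L^{-1/2}}}{1+\delta}\,L^{-s/4}.$$

The mechanism maintains an interval, initially $[V,U]$, and runs one round for each $s$ with $w_s\ge w_*$. In round $s$, write $w=w_s$ and $\nu=\nu_s$. The current interval has the form $[r_0,r_L]$, where $r_j:=r_0e^{jw}$. Let $n_i$ count the rows of $D$ with depth in $(r_i,r_L]$, and define
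$$h_j:=\min_{1\le i<j}\Big(\nu n_i-\sqrt{2w(j-i+2)}\Big),\qquad 2\le j\le L .$$
Draw a fresh $Z\sim\mathcal N(0,1)$, put $J:=1+|\{j:Z\le h_j\}|$, and replace the interval by $[r_{J-1},r_J]$. The output $\rho$ is the upper endpoint of the final interval.

*Privacy.* Each $h_j$ has sensitivity at most $\nu$. Substituting the minimizing index for $h_j$ into the definition of $h_{j+1}$ gives
$$h_j-h_{j+1}\ge\sqrt{2w}\big(\sqrt{L+1}-\sqrt L\big)\ge\lambda .$$
By Lemma 3, round $s$ is $(1+\delta)\nu_s$-GDP. The squares of these parameters sum to at most $\mu^2$. Note also that, for $j\ge2$, we have $J\ge j$ exactly when $Z\le h_j$.

*Rows above the cap.* The number $N_D(\rho)$ is the sum of $n_J$ over the rounds. If $J=L$, then $n_J=0$. Otherwise, since $n_i\ge n_J$ for $i\le J$,
$$Z>h_{J+1}\ge\nu n_J-\sqrt{2w(L+2)} .$$
Using $w\ge1$ and $Lw=\ell L^{-s}$, we get
$$(\mathbb E n_J^2)^{1/2}\le\frac{\sqrt{2w(L+2)}+1}{\nu}\le\frac{\sqrt{2\ell}\,L^{-s/2}}{\nu_s}\Big(\sqrt{1+2/L}+\frac1{\sqrt{2L}}\Big).$$
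Summing over $s$ by Minkowski's inequality and applying (1) proves the second claim.

*Size of the cap.* Let $\Lambda:=\max\{V,\gamma_D\}$. Say that a round *overshoots* if $r_0\le\Lambda<r_{J-1}$. If no round overshoots, the final interval has lower endpoint at most $\Lambda$. The ratio of its endpoints is less than $e^{Lw_*}$, so $\rho\le e^{Lw_*}\Lambda$.

Now condition on the start of a round with $r_0\le\Lambda<r_L$, and let $i$ be the least index with $r_i>\Lambda$. Then $n_i=0$, and the round overshoots exactly when $J>i$. For $j>i$,
$$\Pr(J=j)\le\Phi\big(-\sqrt{2w(j-i+2)}\big)\le e^{-w(j-i+2)} .$$
On this event, $\rho\le r_j\le\Lambda e^{w(j-i+1)}$. Overshooting in round $s$ therefore contributes at most $L\Lambda e^{-w_s}$ to $\mathbb E\rho$. Over the rounds that are run, $\sum_se^{-w_s}\le\sum_{j\ge0}e^{-L^j}<1$. Hence $\mathbb E\rho\le(e^{Lw_*}+L)\Lambda$. ∎

**Theorem 3.** *For every $\eta\in(0,1)$ there is an efficient $\mu$-GDP mechanism for predicate queries that, given a safe bound $U$ and $b\ge0$, has bias at most $b$ and*
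$$\mathrm{err}(D)\le b^2+C_\eta\big(\gamma_D+Ue^{-(2-\eta)\mu^2b^2}\big)/\mu^2 .$$

*Proof.* Choose $\theta\in(0,1)$ with $(1+\theta)^2(2-\eta)\le2(1-\theta^2)$, and put $V:=\lceil Ue^{-(2-\eta)\mu^2b^2}\rceil$. Draw $\rho$ from Lemma 4, with $\kappa=\theta$ and budget $\mu\sqrt{1-\theta^2}$. Then $\mathbb E N_D(\rho)^2\le4b^2$.

Answer the queries on the rows of depth at most $\rho$ with independent $\mathcal N(0,\rho/(\theta\mu)^2)$ noise. To these answers add
$$\tfrac12\big(N_D(\rho)+\mathcal N(0,1/(\theta\mu)^2)\big)\mathbf 1 .$$
The two releases are $\theta\mu$-GDP and compose in parallel, so the whole mechanism is $\mu$-GDP.

Given $\rho$, each answer has bias at most $N_D(\rho)/2$ and variance $(\rho+1/4)/(\theta\mu)^2$. Taking expectations gives both claims. ∎

## 5 Hardness of Doing Better

A mechanism with small bias must respond when a few very deep rows are added to the data. By privacy, it must occasionally respond in the same way when those rows are absent. We show that this makes its output on the *empty* data set a test for whether the domain contains a deep row.

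**Theorem 4.** *Fix $\epsilon,\mu>0$ and $\alpha,\beta,K\ge0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient mechanism has any of the following guarantees for all workloads of predicate queries on binary attributes and all data sets.*

1. *It is $\epsilon$-DP and oblivious, and $\mathrm{err}=O(\gamma^Kt^\alpha)$, where $\alpha<2$.*
2. *It is $\epsilon$-DP with bias at most $b=(\beta\ln t)/\epsilon$, and $\mathrm{err}=O(\gamma^Kt^\alpha)$, where $\alpha<1-2\beta$.*
3. *It is $\mu$-GDP with bias at most $b=\sqrt{\beta\ln t}/\mu$, and $\mathrm{err}\le t^{o(1)}\gamma+O(t^\alpha)$, where $\alpha<1-2\beta$.*

In parts (2) and (3), $t^{1-2\beta}$ equals $te^{-2\epsilon b}$ and $te^{-2\mu^2b^2}$, respectively. These match Theorems 2 and 3 with $U=t$. Part (3) with $\beta=0$ also covers oblivious GDP mechanisms, because subtracting an independent run on the empty data set makes them unbiased and at most doubles their error.

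### 5.1 From Graphs to Queries

We use the following form of the hardness of the clique number $\omega$.

**Theorem 5** (Håstad [13], Zuckerman [25])**.** *For every $\kappa\in(0,1/2)$, it is NP-hard to distinguish $t$-vertex graphs with $\omega\le t^\kappa$ from those with $\omega\ge t^{1-\kappa}$.*

Call these graphs *small* and *large*, respectively. Given a graph $G$ on $\{1,\dots,t\}$, let $\mathbb D:=\{0,1\}^t$ and define the workload $Q_G$ by the standard encoding
$$q_v(x):=[x_v=1]\wedge\bigwedge_{u\ne v,\ uv\notin E(G)}[x_u=0].$$
The queries satisfied by any row form a clique. Conversely, the indicator vector of every clique $T$, including the empty one, satisfies $Q_G(\mathbf 1_T)=\mathbf 1_T$. In particular, $\gamma=\omega(G)$.

**The test.** In this section $\|\cdot\|$ is the $l_2$-norm. For a radius $r$ that is polynomial in $t$, let
$$S:=\mathbb E\min\{\|M(Q_G,\emptyset)\|^2,\ r^2\}.$$
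If $M$ is efficient, then polynomially many runs estimate $S$ to within $1$ with high probability. Clearly
$$S\le t\cdot\mathrm{err}(\emptyset). \tag{2}$$
It therefore suffices to show, for a small enough $\kappa$, that on large graphs $S$ is at least a higher power of $t$ than (2) allows on small graphs. For a large graph, fix a clique $H$ of size $\Gamma:=\lceil t^{1-\kappa}\rceil$.

### 5.2 Oblivious Mechanisms

*Proof of Theorem 4(1).* We use a packing argument [12]. By Hoeffding's inequality, a Hamming ball of radius $\Gamma/4$ contains at most a fraction $e^{-\Gamma/8}$ of the subsets of $H$. We can thus greedily choose at least $e^{\Gamma/8}$ subsets $T\subseteq H$ at pairwise distance more than $\Gamma/4$.

Put $n:=\lfloor\Gamma/(16\epsilon)\rfloor$ and $r:=n\sqrt\Gamma/4$. The data set consisting of $n$ copies of $\mathbf 1_T$ has answer vector $n\mathbf 1_T$. The balls of radius $r$ around these vectors are disjoint.

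Suppose that the noise has norm at most $r$ with probability at least $1/2$. By group privacy, $M(Q_G,\emptyset)$ then lies in each ball with probability at least $e^{-\Gamma/16}/2$. For large $t$ these probabilities sum to more than $1$, a contradiction.

Hence $S\ge r^2/2=\Omega(t^{3-3\kappa})$ on large graphs. On small graphs, (2) gives $S=O(t^{1+K\kappa+\alpha})$. Since $\alpha<2$, a small $\kappa$ separates the two cases. ∎

### 5.3 Mechanisms with Small Bias

Put $k:=\lceil2b\rceil+2$. Let $\sigma\in\mathbb R^t$ have independent uniform signs on $H$ and be zero elsewhere. Let $D_\sigma$ consist of $k$ copies of the indicator vector of $\{v:\sigma_v=1\}$.

We compare two distributions of a pair $(\sigma,Y)$. Under $P_0$, we draw $Y$ from $M(Q_G,\emptyset)$, independently of $\sigma$. Under $P_1$, we draw $Y$ from $M(Q_G,D_\sigma)$. The mean of $\langle\sigma,Q_G(D_\sigma)\rangle$ is $k\Gamma/2$, so the bias bound gives
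$$\mathbb E_1\langle\sigma,Y\rangle\ge(k/2-b)\Gamma\ge\Gamma. \tag{3}$$
We also have
$$\mathbb E_1\|Y\|^2\le2tk^2+2t\max_\sigma\mathrm{err}(D_\sigma). \tag{4}$$

*Proof of Theorem 4(2).* By (4), $\mathbb E_1\|Y\|^2=O(t^{K+2})$. Take $r:=t^{K+3}$. Outcomes with $\|Y\|>r$ contribute at most $\sqrt t\,\mathbb E_1\|Y\|^2/r=o(1)$ to the left side of (3).

By group privacy, $W:=dP_1/dP_0\le e^{\epsilon k}$, and so $\mathbb E_0W^2=\mathbb E_1W\le e^{\epsilon k}$. Also, $\mathbb E_0(\langle\sigma,Y\rangle^2\mid Y)\le\|Y\|^2$. For large $t$, the Cauchy–Schwarz inequality now yields
$$\Gamma/2\le\mathbb E_0\big[W\langle\sigma,Y\rangle\mathbf 1_{\{\|Y\|\le r\}}\big]\le\sqrt{e^{\epsilon k}S}.$$

Since $e^{\epsilon k}=O(t^{2\beta})$, we get $S=\Omega(t^{2-2\kappa-2\beta})$ on large graphs. On small graphs, $S=O(t^{1+K\kappa+\alpha})$. The cases are separated once $(K+2)\kappa<1-2\beta-\alpha$. ∎

Under GDP, $\mathbb E_0W^2$ can be as large as $e^{\mu^2k^2}$, so this argument would give only $te^{-4\mu^2b^2}$. To get the right constant, we first show that the output must be long with substantial probability under $P_1$. We then transfer that one event to $P_0$.

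*Proof of Theorem 4(3).* Group privacy for each $\sigma$, followed by Jensen's inequality, gives $P_1(\mathcal E)\le\Phi(\Phi^{-1}(P_0(\mathcal E))+k\mu)$ for every event $\mathcal E$. Here $k\mu\le2\sqrt{\beta\ln t}+3\mu$. Since $\ln\Phi(-y)\sim-y^2/2$ as $y\to\infty$, for each fixed $a>0$ we have
$$P_1(\mathcal E)=\Omega(t^{-a})\ \Longrightarrow\ P_0(\mathcal E)\ge t^{-(\sqrt a+\sqrt{2\beta})^2-o(1)}. \tag{5}$$

Take $r:=t^{1-3\kappa}$ and define
$$\mathcal A:=\{\|Y\|\ge r\},\qquad \mathcal B:=\{\langle\sigma,Y\rangle>t^\kappa\|Y\|\}.$$
Hoeffding's inequality gives $P_0(\mathcal B)\le\exp(-t^{2\kappa}/2)$. By (5), $P_1(\mathcal B)$ is eventually smaller than every fixed inverse power of $t$. By (4), $\mathbb E_1\|Y\|^2=O(t^{2+\kappa})$.

Split the expectation in (3) according to $\mathcal A$ and $\mathcal B$. By the Cauchy–Schwarz inequality,
$$t^{1-\kappa}\le t^\kappa r+t^\kappa\sqrt{P_1(\mathcal A)\,\mathbb E_1\|Y\|^2}+\sqrt{t\,P_1(\mathcal B)\,\mathbb E_1\|Y\|^2}.$$
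The first term on the right is $t^{1-2\kappa}$, and the third is $o(1)$. Hence $P_1(\mathcal A)=\Omega(t^{-5\kappa})$. By (5), on large graphs
$$S\ge r^2P_0(\mathcal A)\ge t^{\,2-6\kappa-(\sqrt{5\kappa}+\sqrt{2\beta})^2-o(1)}.$$

On small graphs, (2) gives $S=O(t^{1+2\kappa}+t^{1+\alpha})$. As $\kappa\to0$, the two exponents tend to $2-2\beta$ and $1+\alpha$, and the first is larger. ∎

The empty data set is only a convenience. All three proofs go through if any polynomial number of all-zero rows is added to every data set.

**Corollary 2** (Bias thresholds)**.** *Fix $\epsilon,\mu>0$ and $\delta\in(0,1)$, and assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

1. *An efficient $\epsilon$-DP mechanism can achieve error $O(\gamma^2)$ with bias $(1+\delta)\frac{\ln t}{2\epsilon}$. It cannot achieve error $t^{o(1)}\gamma^2$ with bias $(1-\delta)\frac{\ln t}{2\epsilon}$.*
2. *An efficient $\mu$-GDP mechanism can achieve error $O(\gamma+\log t)$ with bias $(1+\delta)\frac1\mu\sqrt{\frac{\ln t}2}$. It cannot achieve error $t^{o(1)}\gamma$ with bias $(1-\delta)\frac1\mu\sqrt{\frac{\ln t}2}$.*

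*Proof.* For the positive claims, apply Theorems 2 and 3 with $U=t$ and $\eta$ small in terms of $\delta$. For the negative claims, apply Theorem 4 with the corresponding $\beta<1/2$ and any $\alpha\in(0,1-2\beta)$. ∎

## 6 Related Work

Our question comes from the distinction between safe and unsafe approximations in Smith et al. [22], which builds on [15, 24]. Calibrating noise to any of their bounds gives an oblivious mechanism. So do matrix mechanisms for implicitly described workloads, such as HDMM [18] and the recent method of He et al. [17]. These can do better than independent noise on structured workloads, but whenever they are efficient they are subject to Theorem 4.

The closest lower bounds are those of Nikolov and Tang [21]. They use the Hammersley–Chapman–Robbins inequality to show that an unbiased private mechanism has, on every data set, roughly at least the error of the best Gaussian noise. The change of measure in our proof of Theorem 4(2) is of the same kind. Their bounds are information-theoretic. We add the dependence on the bias and the reduction that separates efficient from inefficient mechanisms. The tight GDP exponent needs the different argument given above. Correlating the output with a random sign vector is a device from tracing attacks [10].

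The closest algorithmic idea is due to Kamath et al. [16], who study the trade-off between bias and variance for a one-dimensional mean under moment assumptions. They correct clipping bias by estimating the clipped part with a second, high-variance mechanism. Algorithm 2 follows this pattern. Their correction reveals a sample with small probability and so requires approximate differential privacy. Ours satisfies pure differential privacy, and its gain comes from the gap between the $l_1$- and $l_2$-norms in high dimension. Applying the local randomizers of [2, 8] to every row is also unbiased, but the variance then grows with the size of the data set.

Privately choosing a contribution bound is well established [1, 7, 14], as is dropping individuals whose budget is spent [11]. We do not claim as new that biased mechanisms can adapt to $\gamma_D$. Our contribution is the optimal rate at which bias can be exchanged for variance. For comparison, the noisy binary search of Huang, Liang and Yi [14], run on a geometric grid with failure probability $1/U$, guarantees $O(\sqrt{\log U\log\log U}/\mu)$ clipped rows. Lemma 4 needs only $(1+\kappa)\sqrt{2\ln U}/\mu$ in root mean square.

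Finally, the well-known computational lower bounds for private data release [5, 23] use cryptographic assumptions and concern synthetic data or very many queries. Theorem 4 assumes only $\mathrm{NP}\not\subseteq\mathrm{BPP}$. It concerns numerical answers to $t$ conjunctions on $t$ binary attributes.

## 7 Limitations

- Our results are theoretical, and we have not tuned the constants, which are large in Lemma 4. On workloads where a coloring already equals $\gamma$, as in the census experiments of [22], our bounds in terms of $\gamma$ offer no gain.
- The mechanisms receive the whole workload at once. We do not treat queries that must be answered as they arrive.
- The hardness results are worst-case over workloads. They determine the exponents of $t$ but leave factors of $t^{o(1)}$ open. Under GDP, Theorem 3 matches the Gaussian mechanism at the exact $\gamma$ only up to a constant factor and the additive terms.

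## 8 Conclusion and Future Work

How much accuracy is lost to the hardness of maximum overlap depends on what is required of the answers. With data-independent noise, the whole benefit of parallel composition can be lost. With unbiased answers under pure differential privacy, the cost is an additive $O(\sqrt U/\epsilon)$ in the standard deviation. A bias of about $\ln t/(2\epsilon)$, or $\sqrt{(\ln t)/2}/\mu$ under GDP, removes the polynomial cost altogether, and no smaller leading constant does.

Two questions remain. The first is whether unbiased error $O(\gamma^2+t)$ can be approached when the queries arrive online. The second is how the trade-off changes under $(\epsilon,\delta)$-differential privacy when $\delta$ is an inverse polynomial in $t$.

## References

[1] K. Amin, A. Kulesza, A. Muñoz Medina, S. Vassilvitskii. Bounding user contributions: A bias-variance trade-off in differential privacy. ICML, 2019.

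[2] H. Asi, V. Feldman, K. Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.

[3] F. Calmon, E. Du, C. Dwork, B. Finley, G. Franguridi. Debiasing functions of private statistics in postprocessing. arXiv:2502.13314.

[4] S. O. Chan. Approximation resistance from pairwise-independent subgroups. J. ACM 63(3), 2016.

[5] C. Dwork, M. Naor, O. Reingold, G. Rothblum, S. Vadhan. On the complexity of differentially private data release. STOC, 2009.

[6] J. Dong, A. Roth, W. Su. Gaussian differential privacy. J. R. Stat. Soc. B 84(1), 2022.

[7] W. Dong, D. Sun, K. Yi. Better than composition: How to answer multiple relational queries under differential privacy. SIGMOD, 2023.

[8] J. Duchi, M. Jordan, M. Wainwright. Minimax optimal procedures for locally private estimation. J. Amer. Statist. Assoc. 113, 2018.

[9] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.

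[10] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[11] H. Ebadi, D. Sands, G. Schneider. Differential privacy: Now it's getting personal. POPL, 2015.

[12] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[13] J. Håstad. Clique is hard to approximate within $n^{1-\epsilon}$. Acta Math. 182, 1999.

[14] Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. NeurIPS, 2021. arXiv:2106.00463.

[15] A. Inan, M. E. Gursoy, Y. Saygin. Sensitivity analysis for non-interactive differential privacy: Bounds and efficient algorithms. IEEE Trans. Dependable Secure Comput. 17(1), 2020.

[16] G. Kamath, A. Mouzakis, M. Regehr, V. Singhal, T. Steinke, J. Ullman. A bias-accuracy-privacy trilemma for statistical estimation. arXiv:2301.13334.

[17] G. He, Y. Xiao, J. Bai, X. Gu, Z. Ding, W. Yin, D. Kifer. Accurate and scalable matrix mechanisms via divide and conquer. arXiv:2604.00868.

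[18] R. McKenna, G. Miklau, M. Hay, A. Machanavajjhala. Optimizing error of high-dimensional statistical queries under differential privacy. PVLDB 11(10), 2018.

[19] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[20] F. McSherry. Privacy integrated queries. SIGMOD, 2009.

[21] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. ITCS, 2024. arXiv:2301.13850.

[22] J. Smith, H. J. Asghar, G. Gioiosa, S. Mrabet, S. Gaspers, P. Tyler. Making the most of parallel composition in differential privacy. PoPETs, 2022. arXiv:2109.09078.

[23] J. Ullman, S. Vadhan. PCPs and the hardness of generating private synthetic data. TCC, 2011.

[24] X. Xiao, Y. Tao. Output perturbation with query relaxation. PVLDB 1(1), 2008.

[25] D. Zuckerman. Linear degree extractors and the inapproximability of Max Clique and Chromatic Number. Theory of Computing 3, 2007.

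## A Proof of Lemma 3

Let $\psi:=\varphi\circ\Phi^{-1}$, with $\psi(0)=\psi(1)=0$. This function is continuous, concave and symmetric about $1/2$, and $\psi(y)\sim y\sqrt{2\ln(1/y)}$ as $y\to0$.

The Gaussian isoperimetric inequality says that a set of measure $y$ has Gaussian perimeter at least $\psi(y)$. We first show that this is nearly an equality on the line when the boundary points are far apart.

**Claim.** *For every $\delta>0$ there is a $\lambda$ with the following property. If $A\subseteq\mathbb R$ is a finite union of intervals whose distinct endpoints are at least $\lambda$ apart, and neither $A$ nor its complement has an isolated point, then*
$$\sum_{z\in\partial A}\varphi(z)\le(1+\delta)\,\psi(\Pr(Z\in A)).$$

*Proof.* Assume that $\partial A\neq\emptyset$. All $o(1)$ terms below tend to zero as $\lambda\to\infty$, uniformly in $A$.

Let $(-c,a)$, with $a,c\in[0,\infty]$, be a component of $\mathbb R\setminus\partial A$ whose closure contains $0$. Both sides of the claim are unchanged by complementing or reflecting $A$. We may therefore assume that $(-c,a)$ is disjoint from $A$ and that $a\le c$. Then $a<\infty$ and $c\ge\lambda/2$. Put $p:=\Phi(-a)$ and $q:=\Phi(-c)$, so that $q\le p\le1/2$ and $q=o(1)$.

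For $z,u\ge0$ we have $\varphi(z+u)\le e^{-u^2/2}\varphi(z)$. Summing over the boundary points on each side of $(-c,a)$ gives
$$\sum_{z\in\partial A}\varphi(z)\le(\varphi(a)+\varphi(c))\sum_{j\ge0}e^{-j^2\lambda^2/2}=(1+o(1))(\psi(p)+\psi(q)).$$

The set $A$ contains $(a,a+\lambda)$ and, if $c$ is finite, $(-c-\lambda,-c)$. The same density bound therefore gives
$$(1-e^{-\lambda^2/2})(p+q)\le\Pr(Z\in A)\le p+q .$$
By concavity and $\psi(0)=0$, it follows that $\psi(\Pr(Z\in A))\ge(1-o(1))\psi(p+q)$.

It remains to show that $\psi(p)+\psi(q)\le(1+o(1))\psi(p+q)$. Fix $\xi>0$. By the asymptotics of $\psi$, there is a $p_0>0$ such that $2\psi(y/2)\le(1+\xi)\psi(y)$ for all $y\le2p_0$. If $p\le p_0$, concavity gives
$$\psi(p)+\psi(q)\le2\psi\big((p+q)/2\big)\le(1+\xi)\psi(p+q).$$
If $p>p_0$, then $\psi(p+q)$ is bounded away from zero, while $\psi(p)+\psi(q)-\psi(p+q)=o(1)$ by uniform continuity. As $\xi$ was arbitrary, the claim follows. ∎

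**Proof of Lemma 3.** Take $\lambda$ from the claim. Fix neighboring data sets $D,D'$ and a non-empty proper subset $\mathcal E$ of the possible outputs $\{0,\dots,L\}$. For $s\in[0,1]$, put
$$h_j^s:=(1-s)h_j(D)+s\,h_j(D') .$$
These thresholds remain at least $\lambda$ apart, and each moves at speed at most $\nu$.

Let $A_s$ be the set of all $z$ for which $|\{j:z\le h_j^s\}|\in\mathcal E$, and let $F(s):=\Pr(Z\in A_s)\in(0,1)$. The boundary of $A_s$ consists of a fixed subfamily of the thresholds. Hence $F$ is differentiable, and the claim gives
$$|F'(s)|\le\nu\sum_{z\in\partial A_s}\varphi(z)\le(1+\delta)\nu\,\psi(F(s)).$$
The derivative of $\Phi^{-1}$ is $1/\psi$. Integrating over $s$ therefore yields
$$|\Phi^{-1}(F(1))-\Phi^{-1}(F(0))|\le(1+\delta)\nu .$$
Since $F(0)$ and $F(1)$ are the probabilities of $\mathcal E$ on $D$ and $D'$, this is the condition of Definition 1. ∎
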